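\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{A short proof of phase retrieval by projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cahill, Casazza, Peterson and Woodland proved that every vector in $\RR^M$ is determined up to sign by the norms of its projections onto $2M-1$ suitable subspaces, whose dimensions may be prescribed freely between $1$ and $M-1$. We give a short, self-contained and explicit proof that needs nothing beyond the spectral theorem. The subspaces are spanned by eigenvectors of two tridiagonal matrices that differ in one entry, and injectivity is read off from a single identity for their powers. The same argument gives $4M-4$ subspaces of prescribed dimensions in $\CC^M$, one fewer than in the original paper.
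\end{abstract}

\maketitle

\section{Introduction}

Many detectors record the energy that a signal carries in a subspace and nothing else. \emph{Phase retrieval} asks whether enough such readings determine the signal. For one-dimensional subspaces of $\RR^M$, Balan, Casazza and Edidin \cite{BCE} showed that $2M-1$ readings are needed and that $2M-1$ well chosen ones suffice. The main theorem of Cahill, Casazza, Peterson and Woodland \cite[Theorem 2.5 and Corollary 2.6]{CCPW} says that $2M-1$ subspaces still suffice when each is assigned an arbitrary dimension between $1$ and $M-1$. Our purpose is to give a simpler proof.

Two routes to this theorem appear in the literature. The original one shows, by a probabilistic induction, that a union of random orthonormal bases is full spark. A second induction produces invertible zero-one matrices with given row sums. These reduce the problem to the complement property of \cite{BCE}, and hyperplanes are then treated by a further argument. In $\CC^M$ this route gives $4M-3$ subspaces \cite[Corollary 2.7]{CCPW}, by appeal to a theorem of Mondragon and Voroninski \cite{MV} on generic unitary matrices. The second route, taken by Edidin \cite{E} and by Wang and Xu \cite{WX}, rests on the dimension theory of algebraic varieties. It shows that \emph{generic} families of $2M-1$ real subspaces, or $4M-4$ complex ones \cite[Theorem 4.4]{WX}, will do. Like \cite{CCPW}, we are concerned with existence and do not prove genericity.

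From \cite{CCPW} we keep the plan of using projections that are diagonal in a few orthonormal bases, and the observation that only the span of the projections matters. The rest of the real proof is replaced by two lemmas of a few lines each. The first handles all dimensions at once by the usual greedy choice of a basis. The second is an identity that takes the place of random bases, full spark and the complement property.

The closest relative of our bases is Jaming's set of four orthonormal bases of $\CC^M$ \cite{J}, in the form given by Carmeli, Heinosaari, Schultz and Toigo \cite[Section 5]{CHST}. Those bases could also be substituted for the random ones in \cite{CCPW}. Their verification uses the Christoffel--Darboux formula and the facts that orthogonal polynomials have real simple zeros and that consecutive ones share no zero. Our identity makes these tools unnecessary. It concerns a Jacobi matrix and a rank one perturbation of it, a pair familiar from inverse spectral theory (see \cite{SW}).

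Throughout, $M\geq 2$, projections are orthogonal, inner products are linear in the first variable, and spans and dimensions of sets of self-adjoint matrices are taken over $\RR$. Subspaces $\{W_n\}_{n=1}^N$ of $\RR^M$ or $\CC^M$, with projections $P_n$, \emph{allow phase retrieval} if the equalities $\norm{P_nx}=\norm{P_ny}$ for $n=1,\ldots,N$ force $x=cy$ for a scalar $c$ with $|c|=1$. Since $\norm{P_nx}^2=\inner{P_nx}{x}$, these equalities imply
\begin{equation}\label{polar}
 \re\inner{T(x+y)}{x-y}=\inner{Tx}{x}-\inner{Ty}{y}=0
\end{equation}
for every $T$ in the span of $\{P_n\}_{n=1}^N$. This use of $x\pm y$ is standard; see \cite{E,WX}.

Section \ref{real} contains the whole proof of the real theorem. Section \ref{complex} adapts it to $\CC^M$, and Section \ref{open} discusses how far the numbers $2M-1$ and $4M-4$ are sharp.

\section{Phase retrieval with $2M-1$ real subspaces}\label{real}

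We deal first with the prescribed dimensions. For each real or complex self-adjoint $M\times M$ matrix $T$, fix an orthonormal eigenbasis, and let $\cD(T)$ be the space of self-adjoint matrices that are diagonal in this basis. Then $\cD(T)$ has dimension $M$ and contains $I,T,T^2,\ldots$.

\begin{lemma}\label{ranks}
Let $\cL=\cD(T_1)+\cdots+\cD(T_s)$, let $N\geq\dim\cL$, and let $r_1,\ldots,r_N\in\{1,\ldots,M-1\}$. Then $\cL$ is spanned by projections $P_1,\ldots,P_N$ of ranks $r_1,\ldots,r_N$.
\end{lemma}

\begin{proof}
Let $1\leq r\leq M-1$. The zero-one vectors with exactly $r$ ones span $\RR^M$: their differences include all differences of two standard basis vectors, which span the hyperplane of vectors with coordinate sum zero, and they themselves lie outside this hyperplane. Hence each $\cD(T_j)$, and therefore $\cL$, is spanned by the projections of rank $r$ that it contains.

We can thus choose $P_1,\ldots,P_N\in\cL$ in turn, with $P_n$ of rank $r_n$, so that $P_n$ lies outside the span of its predecessors whenever that span is not yet $\cL$. After $N\geq\dim\cL$ steps the span is $\cL$.
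\end{proof}

Write the coordinates of a vector as $x(0),\ldots,x(M-1)$, and put $x(-1)=x(M)=0$. The \emph{order} of a nonzero vector $x$ is the least $m$ with $x(m)\neq0$, and this $x(m)$ is its \emph{leading coordinate}. Define symmetric matrices $A$ and $B$ by
\[
 (Ax)(m)=x(m-1)+x(m+1),\qquad B=A+E,
\]
where $E=\operatorname{diag}(1,0,\ldots,0)$.

\begin{lemma}\label{identity}
Let $u,v\in\RR^M$ be nonzero vectors of orders $p,q$, and let $k=p+q+1$. Then
\[
 \inner{(B^k-A^k)u}{v}=u(p)\,v(q)\neq0 .
\]
\end{lemma}

\begin{proof}
If $z$ has order $m\geq1$, then $Bz=Az$, and this vector has order $m-1$ and the same leading coordinate as $z$. Hence $B^pu$ and $A^pu$ are the same vector $u'$, and $u'(0)=u(p)$. Likewise $B^qv=A^qv=v'$ with $v'(0)=v(q)$. Since $A$ and $B$ are symmetric,
\[
 \inner{(B^k-A^k)u}{v}=\inner{Bu'}{v'}-\inner{Au'}{v'}=\inner{Eu'}{v'}=u(p)\,v(q).\qedhere
\]
\end{proof}

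The theorem follows at once.

\begin{theorem}[Cahill, Casazza, Peterson and Woodland]\label{main}
For any $r_1,\ldots,r_{2M-1}\in\{1,\ldots,M-1\}$ there are subspaces $\{W_n\}_{n=1}^{2M-1}$ of $\RR^M$, with $\dim W_n=r_n$, that allow phase retrieval.
\end{theorem}

\begin{proof}
Both $\cD(A)$ and $\cD(B)$ contain $I$, so $\cL=\cD(A)+\cD(B)$ has dimension at most $2M-1$. By Lemma \ref{ranks} it is spanned by projections $P_1,\ldots,P_{2M-1}$ of the given ranks. Let $W_n$ be the range of $P_n$, and suppose $\norm{P_nx}=\norm{P_ny}$ for all $n$. Every $B^k-A^k$ lies in $\cL$, so \eqref{polar} gives
\[
 \inner{(B^k-A^k)(x+y)}{x-y}=0\qquad\text{for all }k\geq1 .
\]
By Lemma \ref{identity}, either $x+y=0$ or $x-y=0$.
\end{proof}

\begin{remark}\label{explicit}
The proof does not need the eigenvectors, but they are the familiar discrete sine vectors. The sequence $f_\theta(m)=\sin((M-m)\theta)$ satisfies
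\[
 f_\theta(m-1)+f_\theta(m+1)=2\cos\theta\,f_\theta(m),\qquad f_\theta(M)=0 .
\]
For $0<\theta<\pi$, its restriction to $0\leq m\leq M-1$ is therefore an eigenvector of $A$ if $f_\theta(-1)=0$, and of $B$ if $f_\theta(-1)=f_\theta(0)$. These conditions hold for
\[
 \theta=\frac{\ell\pi}{M+1}\quad\text{and}\quad\theta=\frac{(2\ell-1)\pi}{2M+1}\qquad(\ell=1,\ldots,M)
\]
respectively, and each list gives $M$ distinct eigenvalues. So each $W_n$ is spanned by $r_n$ sine vectors from one of the two lists.
\end{remark}

\section{Phase retrieval with $4M-4$ complex subspaces}\label{complex}

In $\CC^M$ we add a second copy of the construction, twisted by a phase. The twist comes from Jaming's bases \cite{J}, and the last step of our proof parallels the comparison of top coefficients in \cite[Section 5]{CHST}. The idea of saving two measurements by letting the copies overlap was used for vectors by Bodmann and Hammen \cite{BH}.

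For $|\omega|=1$, define self-adjoint matrices $A_\omega$ and $B_\omega$ on $\CC^M$ by
\[
 (A_\omega x)(m)=\overline{\omega}\,x(m-1)+\omega\,x(m+1),\qquad B_\omega=A_\omega+E .
\]

\begin{lemma}\label{cidentity}
Let $u,v\in\CC^M$ be nonzero vectors of orders $p,q$, and let $k=p+q+1$. Then
\[
 \inner{(B_\omega^k-A_\omega^k)u}{v}=\omega^{p-q}\,u(p)\,\overline{v(q)} .
\]
\end{lemma}

\begin{proof}
On a vector of positive order, $A_\omega$ and $B_\omega$ agree, lower the order by one, and multiply the leading coordinate by $\omega$. So $u'=B_\omega^pu=A_\omega^pu$ has $u'(0)=\omega^pu(p)$, and $v'=B_\omega^qv=A_\omega^qv$ has $v'(0)=\omega^qv(q)$. By self-adjointness the left side equals $\inner{Eu'}{v'}=u'(0)\overline{v'(0)}$.
\end{proof}

The next theorem contains the bound $4M-3$ of \cite{CCPW}, since adding a subspace preserves phase retrieval. It is an explicit counterpart of the generic result of Wang and Xu \cite{WX}.

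\begin{theorem}\label{cmain}
For any $r_1,\ldots,r_{4M-4}\in\{1,\ldots,M-1\}$ there are subspaces $\{W_n\}_{n=1}^{4M-4}$ of $\CC^M$, with $\dim W_n=r_n$, that allow phase retrieval.
\end{theorem}

\begin{proof}
The space $\cL_\omega=\cD(A_\omega)+\cD(B_\omega)$ has dimension at most $2M-1$ and contains the linearly independent matrices $I$ and $E$. Put $\zeta=e^{\pi i/M}$. Then
\[
 \dim(\cL_1+\cL_\zeta)\leq 2(2M-1)-2=4M-4,
\]
so by Lemma \ref{ranks} the space $\cL_1+\cL_\zeta$ is spanned by projections $P_n$ of the given ranks. Let $W_n$ be the range of $P_n$.

Suppose $\norm{P_nx}=\norm{P_ny}$ for all $n$. After multiplying $x$ and $y$ by unimodular scalars, we may assume that each is zero or has a positive leading coordinate. We claim that $x=y$. If not, let $p$ be the first index at which $x$ or $y$ is nonzero. Then $x(p),y(p)\geq0$, so $u=x+y$ has order $p$ with $u(p)>0$, while $v=x-y$ has some order $q\geq p$ and $v(p)$ is real. Lemma \ref{cidentity} and \eqref{polar}, applied with $\omega=1$ and with $\omega=\zeta$, give
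\[
 \re v(q)=0\qquad\text{and}\qquad\re\bigl(\zeta^{q-p}v(q)\bigr)=0 .
\]
By the first equation the nonzero number $v(q)$ is purely imaginary, and so $q\neq p$. By the second, $\zeta^{q-p}$ is then real. This is impossible because $0<q-p<M$.
\end{proof}

\section{Sharpness and an open problem}\label{open}

As a bound valid for every choice of dimensions, $2M-1$ is optimal, because that many lines are needed \cite{BCE}. When $M=2^k+1$ with $k\geq1$, no choice of dimensions does better \cite{E,X}, whereas six suitable subspaces suffice in $\RR^4$ \cite{X}. Lemma \ref{ranks} cannot produce such an example, since it would then produce six lines as well.

In the complex case, $4M-4$ is optimal when $M=2^k+1>4$ \cite{WX}, but Vinzant \cite{V} found eleven lines that allow phase retrieval in $\CC^4$. We do not know the answer to the following question.

\begin{problem}
For which $M$ does Theorem \ref{cmain} remain true, for every choice of dimensions, with $4M-5$ subspaces?
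\end{problem}

\end{document}
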